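# OPTIMAL CONVERSION OF COMPRESSIVE MEASUREMENTS INTO SIGNAL PLUS WHITE NOISE WITH APPLICATION TO GAUSSIAN MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Back-projected compressive measurements have the covariance of the original data plus a multiple of the identity, as if white noise had been added. In this paper, we ask whether this resemblance can be made true of the whole distribution. We show that $m$ Gaussian measurements of an arbitrary signal in the unit ball of $\mathbb R^p$ can be converted into the signal plus independent white Gaussian noise of variance $\theta/m$, with total variation error exponentially small in $m$. For $\theta>2$, this takes one matrix-vector multiplication, in any dimension. When $m/p\to\gamma<1$, we find the limiting error of the best possible conversion. It is one for $\theta<1-\gamma$, zero for $\theta\ge1-\gamma+\sqrt{1-\gamma}$, and an explicit intermediate value in between. As an application, compressive measurements of a Gaussian mixture can be turned into ordinary samples from a Gaussian mixture with the same weights, centers, and principal components.

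***Index Terms***— Compressive signal processing, Random projections, Le Cam deficiency, White noise, Gaussian mixture model

## 1. INTRODUCTION

Many properties of a dataset can be learned from a few random linear measurements of each sample, even though no single sample can be reconstructed. Examples include its principal components (PCs) and covariance matrix [1, 2, 3] and the parameters of Gaussian Mixture Models (GMMs) [1, 4]. However, each task has needed its own compressive algorithm and its own analysis.

A formula of Pourkamali-Anaraki and Hughes [1] suggests a more general route. They multiply each measurement vector by its measurement matrix and show that, for centered data, the rescaled covariance of these back-projections is $\mathbf C_{\rm true}+\alpha\mathbf I$. The scattering term $\alpha$ is about $1/m$ times the signal power. Thus, to second order, compression looks like additive white noise.

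If it really were white noise, their GMM problem would reduce to the classical one, since a GMM plus white noise is again a GMM. However, the error of a back-projection is not Gaussian, and its size and shape depend on the signal.

In this paper, we therefore ask: *can compressive measurements be processed so that the scattering becomes independent white Gaussian noise, and how weak can this noise be?*

We show that they can, without sparsity or any other structure in the signal. It is enough to replace the measurement vector by a suitably drawn unit vector before back-projecting. We also find the smallest attainable noise variance. At measurement ratio $\gamma$, second moments suggest the value $(1-\gamma)/m$, but the true threshold is
$$\frac{1-\gamma+\sqrt{1-\gamma}}{m}.$$
At small measurement ratios, this is twice the scattering term of [1].

Section 2 states the problem and discusses earlier work. Section 3 gives the conversions and proves that the threshold is sharp. Section 4 applies them to GMMs, and Section 5 evaluates the bounds numerically.

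## 2. NOTATION AND RELATION TO PRIOR WORK

As in [1], let $\mathbf R\in\mathbb R^{p\times m}$, $m<p$, have i.i.d. $\mathcal N(0,1/p)$ entries, and let $\mathbf y=\mathbf R^T\mathbf x$. Different samples are measured with independent matrices. Let $E$ be the column space of $\mathbf R$ and $\mathbf P$ the orthogonal projection onto $E$, so that $\mathbf{Px}=\mathbf R(\mathbf R^T\mathbf R)^{-1}\mathbf y$ is known.

A *converter* is a randomized rule that maps $(\mathbf R,\mathbf y)$ to a vector $\mathbf u\in\mathbb R^p$. For a noise variance $\tau>0$, define
$$\operatorname{err}(\mathbf x)=d_{\rm TV}\big(\text{law of }\mathbf u,\ \mathcal N(\mathbf x,\tau\mathbf I)\big),\qquad \delta(m,p,\tau)=\inf_{\text{converters}}\ \sup_{\|\mathbf x\|\le1}\operatorname{err}(\mathbf x).$$
Here $d_{\rm TV}\in[0,1]$ is the total variation distance, and the law of $\mathbf u$ includes the randomness of $\mathbf R$. The quantity $\delta$ is the Le Cam deficiency [5, 6] of compressive measurement relative to observation in white noise. We write
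$$\mathbf G=\sqrt p\,\mathbf R,\qquad \boldsymbol\xi=\mathbf x/\sqrt\tau,\qquad \kappa=\|\boldsymbol\xi\|^2,\qquad \boldsymbol\eta=\mathbf G^T\boldsymbol\xi=\sqrt{p/\tau}\,\mathbf y .$$
The vector $\boldsymbol\eta$ is known and has law $\mathcal N(\mathbf 0,\kappa\mathbf I_m)$. Also, $W_\pm=\max(\pm W,0)$, and $\zeta$ denotes a standard normal scalar.

By Eq. (5) of [1], the back-projection $\frac pm\mathbf{Ry}$, whose mean is $\mathbf x$, has covariance $(\|\mathbf x\|^2\mathbf I+\mathbf{xx}^T)/m$. Finite-sample and minimax results for compressive covariance estimation appear in [3]. Back-projections also arise in mixtures of linear regressions, where their non-Gaussian law calls for a separate analysis [7]. See [8] for a recent specialized algorithm for such mixtures. For $p=m=1$, these mixtures are reduced to GMMs in [9] by dividing by the covariate, which is not possible when $m<p$.

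Gaussian approximations of compressed data are known in weaker senses. They hold for the empirical distribution of coordinates in approximate message passing [10], and in Wasserstein distance for random spherical codes [11]. Classical equivalences between regression and white noise [12, 13] do hold in total variation. However, they use noisy observations of a signal that is smooth enough to be estimated consistently. Here the measurements are noiseless and the signal cannot be estimated consistently. To our knowledge, neither a conversion in total variation nor its threshold was known in this setting.

We use the method of Lou, Bresler, and Pananjady [14], who construct reductions by finding a signed kernel and keeping its positive part. Their source models are Laplace, Erlang, and uniform location families, and Gaussian location families in [15]. Lemma 1 is a version of their truncation step. Bessel series and imaginary arguments are old devices in unbiased estimation [16, 17]. Our contributions are the kernels for compressive measurements, their error bounds, and the limit of $\delta$.

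## 3. FROM COMPRESSIVE MEASUREMENTS TO WHITE NOISE

We first show that the conversion is exact if negative weights are allowed. We then bound the negative part for three converters, and finally prove a matching lower bound.

Let $\mathcal D$ be $(\mathbf R,\mathbf y)$ or a function of it. Suppose that a vector $\mathbf g\in\mathbb R^p$ and an integrable real weight $W$ are generated from $\mathcal D$ by a randomized rule. We call the pair $(\mathbf g,W)$ *exact* if, for every $\mathbf x\in\mathbb R^p$ and every Borel set $S$,
$$\mathbb E[W\mid\mathcal D]=1,\qquad \mathbb E[W1_S(\mathbf g)]=\mathcal N(\boldsymbol\xi,\mathbf I)(S).$$
The *associated converter* reweights the conditional law of the pair by $W_+/\mathbb E[W_+\mid\mathcal D]$, draws from it, and outputs $\mathbf u=\sqrt\tau\,\mathbf g$.

**Lemma 1.** *The converter associated with an exact pair satisfies $\operatorname{err}(\mathbf x)\le\mathbb E[W_-]$.*

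*Proof.* Let $U=\mathbb E[W_-\mid\mathcal D]$, so that $\mathbb E[W_+\mid\mathcal D]=1+U$. Then
$$\mathbb E[W1_S(\mathbf g)\mid\mathcal D]-\frac{\mathbb E[W_+1_S(\mathbf g)\mid\mathcal D]}{1+U}\le\frac U{1+U}\,\mathbb E[W_+1_S(\mathbf g)\mid\mathcal D]\le U .$$
Take expectations, and then the supremum over $S$. $\square$

**Lemma 2.** *Let $m\ge2$, and let $(\mathbf a,\mathbf b)$ be a uniformly random orthonormal pair in $\mathbb R^m$, independent of $\mathbf R$. Then the following pair is exact:*
$$\mathbf g=\mathbf{Ga},\qquad W=e^{\langle\mathbf a,\boldsymbol\eta\rangle}\cos\langle\mathbf b,\boldsymbol\eta\rangle. \tag{1}$$

*Proof.* We have $W=\operatorname{Re}\exp\big((\mathbf a+i\mathbf b)^T\boldsymbol\eta\big)$, and the law of $\mathbf a+i\mathbf b$ is invariant under multiplication by $e^{i\phi}$. Averaging over $\phi$ gives $\mathbb E[W\mid\mathbf R,\mathbf y]=1$ by the mean value property.

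Next, $\mathbf g$ and $\mathbf g'=\mathbf{Gb}$ are independent standard Gaussian vectors, and $W=e^{\langle\mathbf g,\boldsymbol\xi\rangle}\cos\langle\mathbf g',\boldsymbol\xi\rangle$. Hence $\mathbb E[W\mid\mathbf g]=e^{\langle\mathbf g,\boldsymbol\xi\rangle-\kappa/2}$. This is the density of $\mathcal N(\boldsymbol\xi,\mathbf I)$ with respect to $\mathcal N(\mathbf 0,\mathbf I)$. $\square$

Thus one combination of the measurements tilts a Gaussian vector toward the signal, while a second supplies the unknown normalizing constant. Averaging over the second combination removes almost all of the negative weight. Set
$$\nu=\frac{m-3}2,\qquad \Omega(t)=\Gamma(\nu+1)(2/t)^\nu J_\nu(t),\qquad h(q)=q-\frac1q-2\log q,$$
where $J_\nu$ is the Bessel function. Note that $h(1)=0$ and $h'(q)=(1-1/q)^2$.

**Theorem 3.** *Let $m\ge4$. Draw a unit vector $\mathbf a\in\mathbb R^m$ with density on the sphere proportional to*
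$$e^{\langle\mathbf a,\boldsymbol\eta\rangle}\ \Omega\Big(\sqrt{\|\boldsymbol\eta\|^2-\langle\mathbf a,\boldsymbol\eta\rangle^2}\Big)_+ , \tag{2}$$
*and output $\mathbf u=\sqrt{p\tau}\,\mathbf{Ra}$. Then, for every $p$, every $q>1$, and every $\mathbf x$ with $\|\mathbf x\|^2\le\nu\tau/q$,*
$$\operatorname{err}(\mathbf x)\le\frac q{q-1}\,e^{-\nu h(q)/2}. \tag{3}$$

*Proof.* The error is zero at $\mathbf x=\mathbf 0$, and the bound decreases in $q$. We may therefore assume that $\kappa=\nu/q$.

By Poisson's integral [18, §10.9], $\Omega(t)=\mathbb E\cos(t\omega_1)$ for a uniform unit vector $\boldsymbol\omega\in\mathbb R^{m-1}$. So averaging (1) over $\mathbf b$ gives an exact pair whose weight $W$ is (2) without the positive part. The stated rule is its associated converter.

Before reweighting, $\mathbf a$ is independent of $\boldsymbol\eta$. Hence $\langle\mathbf a,\boldsymbol\eta\rangle\sim\mathcal N(0,\kappa)$ is independent of $\|\boldsymbol\eta\|^2-\langle\mathbf a,\boldsymbol\eta\rangle^2=2\kappa w$, where $w$ has density $w^\nu e^{-w}/\Gamma(\nu+1)$. We have $|J_\nu|\le1$ on $(0,\infty)$ and $J_\nu>0$ on $(0,\nu]$ [18, §§10.14, 10.21]. With $w_0=\nu^2/(2\kappa)=\nu q/2$, it follows that
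$$\mathbb E[W_-]\le e^{\kappa/2}\Big(\frac2\kappa\Big)^{\nu/2}\int_{w_0}^\infty w^{\nu/2}e^{-w}\,dw .$$
Concavity of the logarithm gives $w^{\nu/2}\le w_0^{\nu/2}e^{(w-w_0)/q}$. The right side is therefore at most $\frac q{q-1}\,e^{\nu/(2q)}q^\nu e^{-\nu q/2}$, and Lemma 1 gives (3). $\square$

To implement this rule, draw a scalar $c\in[-1,1]$ with density proportional to
$$(1-c^2)^\nu e^{c\|\boldsymbol\eta\|}\,\Omega\big(\|\boldsymbol\eta\|\sqrt{1-c^2}\big)_+ .$$
Then set $\mathbf a=c\,\mathbf y/\|\mathbf y\|+\sqrt{1-c^2}\,\boldsymbol\omega$, with $\boldsymbol\omega$ a uniform unit vector orthogonal to $\mathbf y$. As in [1], the matrix $\mathbf R$ is used in a single matrix-vector multiplication and nothing is inverted. On the unit ball, the error is exponentially small in $m$ for $\tau=\theta/m$ with any fixed $\theta>2$.

At a higher noise level, even one measurement is enough.

**Proposition 4.** *For $m=1$, there is a converter with $\operatorname{err}(\mathbf x)\le10\exp(-0.3\,\tau/\|\mathbf x\|^2)$ for all $\mathbf x$.*

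*Proof.* Let $\phi$ be uniform on $[0,2\pi]$ and let $\mathbf g'$ be an independent standard Gaussian vector. Put $\mathbf g=\mathbf G\cos\phi+\mathbf g'\sin\phi$ and $W=\operatorname{Re}\exp(2\eta e^{i\phi})$. The mean value property gives $\mathbb E[W\mid\mathbf R,y]=1$. For $\mathbf t\in\mathbb R^p$,
$$\mathbb E\big[e^{2\eta e^{i\phi}+i\langle\mathbf t,\mathbf g\rangle}\mid\phi\big]=\exp\Big(2\kappa e^{2i\phi}+i(1+e^{2i\phi})\langle\mathbf t,\boldsymbol\xi\rangle-\tfrac12\|\mathbf t\|^2\Big).$$
Its average over $\phi$ is the characteristic function of $\mathcal N(\boldsymbol\xi,\mathbf I)$. Thus the complex measure $S\mapsto\mathbb E[e^{2\eta e^{i\phi}}1_S(\mathbf g)]$ equals $\mathcal N(\boldsymbol\xi,\mathbf I)$. Taking real parts shows that the pair is exact.

Now $W_-\le e^{2|\eta|}1\{|\eta|>\pi/4\}$. If $0<\kappa\le1/3$, then $\lambda=\pi/(4\kappa)\ge2$, and
$$\mathbb E[W_-]\le2e^{\pi/2}\,\mathbb E e^{\lambda(\eta-\pi/4)}=2e^{\pi/2}e^{-\pi^2/(32\kappa)}\le10e^{-0.3/\kappa}.$$
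For $\kappa>1/3$ the claimed bound exceeds one, and for $\kappa=0$ the error is zero. $\square$

When $m$ is comparable to $p$, we can lower the noise by averaging (1) further. Assume that $m\ge2$ and that $k=(p-m)/2$ is a positive integer. If $p-m$ is odd, one measurement can be discarded first. Let $L=L_k^{(\nu)}$ be the Laguerre polynomial.

Given $\mathcal D=(\mathbf P,\mathbf{Px})$, draw $\mathbf g\in E$ with uniform direction and independent length $\chi_p$, and put
$$W=e^{\langle\mathbf g,\mathbf P\boldsymbol\xi\rangle-\|\mathbf P\boldsymbol\xi\|^2/2}\,\frac{L(w)}{L(0)},\qquad w=\frac12\Big(\|\mathbf P\boldsymbol\xi\|^2-\frac{\langle\mathbf g,\mathbf P\boldsymbol\xi\rangle^2}{\|\mathbf g\|^2}\Big). \tag{4}$$
Define
$$N=\frac{p-1}2,\qquad s=\sqrt{\frac{p-m}{p-1}},\qquad \tau_*=\frac s{p(1-s)},$$
$$H(q)=s(1-s)(q-1)+s^2\log q-\log(1-s+sq).$$
Then $H(1)=0$ and $H'(q)=\dfrac{s^2(1-s)(q-1)^2}{q(1-s+sq)}$, so $H$ is positive and increasing for $q>1$.

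**Lemma 5.** *If $\|\mathbf x\|^2=\tau/(q\tau_*)$ with $q\ge1$, then the weight (4) satisfies $\mathbb E[W_-]\le4p\,e^{-NH(q)}$.*

*Proof.* The calculation is given in the Appendix. $\square$

**Theorem 6.** *The pair (4) is exact. For every $q\ge1$ and every $\mathbf x$ with $\|\mathbf x\|^2\le\tau/(q\tau_*)$, its associated converter satisfies*
$$\operatorname{err}(\mathbf x)\le4p\,e^{-NH(q)}. \tag{5}$$

*Proof.* We show that (4) is the conditional expectation of the weight (1) given $(\mathbf P,\mathbf g)$. Complete $\mathbf a,\mathbf b$ to an orthonormal basis of $\mathbb R^m$. Its image under $\mathbf G$ consists of $m$ independent standard Gaussian vectors $\mathbf g,\mathbf g',\dots$ spanning $E$. Given $\mathbf P$, the vector $\mathbf g$ has the law used in (4).

Given $(\mathbf P,\mathbf g)$, the component of $\mathbf g'$ along $\mathbf g$ is standard normal. It contributes the factor $\exp\big(-\langle\mathbf g,\boldsymbol\xi\rangle^2/(2\|\mathbf g\|^2)\big)$ to the mean of $\cos\langle\mathbf g',\boldsymbol\xi\rangle$. The rest of $\mathbf g'$ is independent of this component. It has length $\chi_{p-1}$ and an independent uniform direction $\boldsymbol\omega$ in the $(m-1)$-dimensional space $E\cap\mathbf g^\perp$. The projection of $\boldsymbol\xi$ onto this space has squared norm $2w$.

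In terms of rising factorials,
$$\mathbb E\chi_{p-1}^{2j}=2^j(N)_j,\qquad \mathbb E\omega_1^{2j}=\frac{(1/2)_j}{(\nu+1)_j},\qquad (2j)!=4^jj!\,(1/2)_j .$$
Expanding the cosine, the rest of $\mathbf g'$ therefore contributes
$$\sum_{j\ge0}\frac{(N)_j}{(\nu+1)_j}\frac{(-w)^j}{j!}=e^{-w}\,{}_1F_1(-k;\nu+1;w)=e^{-w}\frac{L(w)}{L(0)},$$
by Kummer's transformation [18, §13.2] and $N=k+\nu+1$. Multiplying these two factors by $e^{\langle\mathbf g,\boldsymbol\xi\rangle}$ gives (4).

Exactness now follows from Lemma 2 and the tower property. The bound (5) follows from Lemmas 1 and 5 and the monotonicity of $H$. $\square$

If $m\to\infty$ and $m/p\to\gamma$, then $m\tau_*$ tends to
$$\theta_*=1-\gamma+\sqrt{1-\gamma}.$$
Hence $\delta(m,p,\theta/m)$ is exponentially small in $m$ for every $\theta>\theta_*$, by Theorem 3 if $\gamma=0$ and by Theorem 6 if $0<\gamma<1$. Our main theorem shows that no converter has a lower threshold, and determines the error below it.

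**Theorem 7.** *Let $m\to\infty$, $m/p\to\gamma\in[0,1)$, and $m\tau\to\theta\in(0,\infty)$. Put $\varrho=(1-\gamma)(2\theta+\gamma)/\theta^2$. Then*
$$\delta(m,p,\tau)\longrightarrow\begin{cases}1,&\theta<1-\gamma,\\[2pt] d_{\rm TV}\big(\mathcal N(0,1),\mathcal N(0,\varrho)\big),&1-\gamma<\theta<\theta_*,\\[2pt] 0,&\theta\ge\theta_*.\end{cases} \tag{6}$$

*Proof.* Solving a quadratic shows that $\varrho>1$ exactly when $\theta<\theta_*$. Write
$$\mathbf z=\mathbf u-\mathbf x,\qquad V=\frac pm\|\mathbf{Px}\|^2,\qquad Z=\frac V{\|\mathbf x\|^2},\qquad\sigma^2=2(1-\gamma).$$
The variable $\frac mpZ$ has law $\mathrm{Beta}(\frac m2,\frac{p-m}2)$, so $\sqrt m(Z-1)$ converges in law to $\mathcal N(0,\sigma^2)$.

We call $\mathbf u$ *ideal* if $\mathbf z\sim\mathcal N(\mathbf 0,\tau\mathbf I)$ independently of $\mathbf x$. For the lower bounds, we draw $\mathbf x$ from a rotation-invariant prior on the unit ball. The probabilities of any event about $(\mathbf x,\mathbf u)$ under the ideal law and under a converter then differ by at most $\sup\operatorname{err}$. Under any converter, given $(\mathbf R,\mathbf y,\mathbf u,\|\mathbf x\|)$, the direction $\boldsymbol\omega$ of $\mathbf x-\mathbf{Px}$ is uniform in $E^\perp$.

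*(i) Lower bound for $\theta<1-\gamma$.* Let $\mathbf x$ be uniform on the unit sphere, and let $C=\langle\mathbf u,\mathbf x\rangle/\|\mathbf u\|$, with $C=0$ if $\mathbf u=\mathbf 0$. Under a converter, choose from $(\mathbf R,\mathbf u)$ a unit vector $\mathbf e\perp E$ with $\mathbf u\in E+\mathbb R\mathbf e$. Since $\boldsymbol\omega$ is conditionally uniform,
$$C^2\le\|\mathbf{Px}\|^2+\langle\mathbf e,\mathbf x\rangle^2\sim\mathrm{Beta}\Big(\frac{m+1}2,\frac{p-m-1}2\Big). \tag{7}$$
Thus $\frac pmC^2\le1+o_P(1)$. For ideal $\mathbf u$, we have $\langle\mathbf u,\mathbf x\rangle\to1$ and $\|\mathbf u\|^2/(1+p\tau)\to1$ in probability, so $\frac pmC^2\to1/(\gamma+\theta)>1$. Hence $\delta\to1$.

*(ii) Lower bound for $\theta<\theta_*$.* Fix $\varepsilon,t>0$, and let $\log\|\mathbf x\|^2$ be uniform on $[-\varepsilon,0]$. Define
$$\Lambda=\frac{\|\mathbf z\|^2-p\tau-2p\tau\langle\mathbf z,\mathbf x\rangle}{1+2p\tau},\qquad \mathcal A=\big\{\sqrt m|\Lambda|\le t,\ \|\mathbf u\|^2\le2(1+p\tau)\big\},$$
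$$\mathbf F=\Big(\frac{\langle\mathbf z,\mathbf x\rangle}{\sqrt\tau\|\mathbf x\|},\ \frac{\|\mathbf z\|^2-p\tau}{\tau\sqrt{2p}}\Big).$$

For ideal $\mathbf u$ and any $\mathbf x\ne\mathbf 0$, the vector $\mathbf F$ has the law of $\big(\zeta,(\zeta^2+\chi^2_{p-1}-p)/\sqrt{2p}\big)$. This converges to $\mathcal N(\mathbf 0,\mathbf I_2)$ in total variation, by Stirling's formula and Scheffé's lemma. Moreover, $\sqrt m\Lambda$ is a linear form in $\mathbf F$ whose coefficient vector has squared norm
$$\frac{m(2p\tau^2+4p^2\tau^3\|\mathbf x\|^2)}{(1+2p\tau)^2}\le\frac{2mp\tau^2}{1+2p\tau}\longrightarrow\frac{\sigma^2}\varrho .$$
The norm condition in $\mathcal A$ holds with probability tending to one. Therefore
$$\liminf\ \mathbb P_{\rm ideal}(\mathcal A)\ge\mathbb P\big(|\zeta|\le t\sqrt\varrho/\sigma\big). \tag{8}$$

Now consider any sequence of converters. With $Q=\|\mathbf x-\mathbf{Px}\|^2=V(1/Z-m/p)$, expanding $\Lambda$ gives
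$$\Lambda=Q-\frac{2+2p\tau}{1+2p\tau}\sqrt Q\,\langle\mathbf u,\boldsymbol\omega\rangle+\Lambda_0, \tag{9}$$
where $\Lambda_0$ is a function of $(\mathbf u,\mathbf{Px})$.

The three objects $Z$, $\|\mathbf x\|$, and $(\mathbf R,\mathbf{Px}/\|\mathbf{Px}\|,\boldsymbol\omega)$ are independent. Given $Z$, the variable $\log V$ is uniform on $[-\varepsilon,0]+\log Z$. We may therefore replace its conditional law by the uniform law on $[-\varepsilon,0]$, at a total variation cost of $\mathbb E\min(1,|\log Z|/\varepsilon)\to0$. After this replacement, $V\in[e^{-\varepsilon},1]$ and $Z$ is independent of $(\mathbf R,\mathbf{Px},\mathbf u,\boldsymbol\omega)$.

On the event $\|\mathbf u\|^2\le2(1+p\tau)$, the conditional second moment of $\langle\mathbf u,\boldsymbol\omega\rangle$ is at most $2(1+p\tau)/(p-m)=O(1/m)$. Also, $\sqrt Q-\sqrt{V(1-m/p)}\to0$ in probability. So, on that event, (9) becomes
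$$\sqrt m\,\Lambda=V\sqrt m\,(1/Z-1)+\Lambda_1+o_P(1),$$
where $(V,\Lambda_1)$ is independent of $Z$. The distribution function of $\sqrt m(1/Z-1)$ converges uniformly to that of $\mathcal N(0,\sigma^2)$. Among intervals of a given length, this normal law gives the most mass to the centered one. Hence
$$\limsup\ \mathbb P_{\rm converter}(\mathcal A)\le\mathbb P\big(|\zeta|\le te^\varepsilon/\sigma\big). \tag{10}$$
Subtract (10) from (8), let $\varepsilon\to0$, and maximize over $t$. The total variation distance between two centered normal laws is attained on a centered interval, so $\liminf\delta\ge d_{\rm TV}(\mathcal N(0,1),\mathcal N(0,\varrho))$.

*(iii) Upper bound for $\theta>1-\gamma$.* Fix $\varepsilon>0$. For $v\ge0$, put
$$\mathbf c(v)=\sqrt{1-\gamma}\,\Big(\sqrt{2v/\theta},\ -v\sqrt\gamma/\theta\Big)^T,\qquad\mathbf S(v)=\big(\mathbf I_2-\mathbf c(v)\mathbf c(v)^T\big)_++\varepsilon\mathbf I_2,$$
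where the positive part acts on eigenvalues. Note that $\|\mathbf c(v)\|^2\le\varrho$ for $v\le1$. Draw $(t_1,t_2)\sim\mathcal N(\mathbf 0,\mathbf S(V))$ and set
$$T=V+\sqrt{\tau V}\,t_1,\qquad M=2T-V+p\tau+\tau\sqrt{2p}\,t_2 .$$
Output a uniform point of $\{\mathbf u\in E:\langle\mathbf u,\mathbf{Px}\rangle=T,\ \|\mathbf u\|^2=M\}$, or $\mathbf 0$ if this set is empty.

Suppose that $\|\mathbf x\|^2\to v\in(0,1]$. In probability, $T^2\to v^2$ and $M\|\mathbf{Px}\|^2\to v(\gamma v+\theta)>v^2$. So the set is nonempty with probability tending to one, and in that case
$$\mathbf F=(\sqrt Z\,t_1,\ t_2)+(Z-1)\Big(\frac{\|\mathbf x\|}{\sqrt\tau},\ -\frac{\|\mathbf x\|^2}{\tau\sqrt{2p}}\Big).$$
Given $Z$, the right side is Gaussian. Its conditional mean and covariance converge jointly in law to $\zeta\mathbf c(v)$ and the nonsingular matrix $\mathbf S(v)$. Couple these parameters so that they converge almost surely. Convexity of $d_{\rm TV}$ then shows that $\mathbf F$ converges in total variation to $\mathcal N\big(\mathbf 0,\mathbf S(v)+\mathbf c(v)\mathbf c(v)^T\big)$. This covariance has eigenvalues $1+\varepsilon$ and $\max(1,\|\mathbf c(v)\|^2)+\varepsilon$.

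The ideal and actual laws of $\mathbf u$ are both invariant under the orthogonal maps that fix $\mathbf x$, and $\mathbf F$ labels the orbits of this group. Their distance therefore equals the distance between the two laws of $\mathbf F$. Thus
$$\limsup\operatorname{err}(\mathbf x)\le d_{\rm TV}\big(\mathcal N(0,1),\mathcal N(0,\max(1,\varrho))\big)+O(\varepsilon). \tag{11}$$

To cover small signals, take a continuous $f:[0,\infty)\to[0,1]$ equal to one on $[0,\theta/8]$ and zero on $[\theta/4,\infty)$. Use the converter of Theorem 3 with probability $f(V)$, and the one above otherwise. Along any sequence with $\|\mathbf x\|^2\to v\in[0,1]$, the selection can be replaced by an independent coin of bias $f(v)$, at a cost of $\mathbb E|f(V)-f(v)|\to0$. If $f(v)>0$, then $v<\theta/4$, and (3) with $q=2$ shows that the first converter has vanishing error. If $f(v)<1$, then $v>0$, and (11) holds for the second.

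Hence the combined converter satisfies (11) along every such sequence. By compactness of $[0,1]$, it does so uniformly on the unit ball. Letting $\varepsilon\to0$ completes the proof. $\square$

The two thresholds in (6) have different causes. Below $1-\gamma$, an ideal observation would point toward the signal more accurately than the measurements allow. Between $1-\gamma$ and $\theta_*$, the obstacle is the unmeasured energy $Q$, which the converter does not know precisely enough.

Some error is unavoidable in high dimensions. Letting $p\to\infty$ in (7), with $m$ and $\tau$ fixed, gives
$$\liminf_{p\to\infty}\delta(m,p,\tau)\ge\sup_{r>0}\big[\mathbb P(\zeta+\tau^{-1/2}>r)-\mathbb P(\chi_{m+1}>r)\big]>0.$$
For $\tau=\theta/m$ and $r=c\sqrt m$ with $c$ large, the two tails have exponential rates $(c-\theta^{-1/2})^2/2$ and $(c^2-1-2\log c)/2$, and the first rate is smaller. Thus an error bound that holds for all $p$, such as (3), cannot decay faster than exponentially in $m$.

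## 4. APPLICATION TO GAUSSIAN MIXTURE MODELS

Let $\mathbf x_1,\dots,\mathbf x_n$ be drawn independently from $\sum_{j=1}^K\pi_j\mathcal N(\boldsymbol\mu_j,\boldsymbol\Sigma_j)$, with cluster labels $c_i$. We place no condition on the ranks of the covariance matrices or on the separation of the clusters. Fix $\rho\in(0,1)$, put $\ell=\log(2nm/\rho)$, and suppose that we know a bound
$$B\ge\max_j\Big[\big(\|\boldsymbol\mu_j\|^2+\operatorname{tr}\boldsymbol\Sigma_j\big)^{1/2}+\big(2\ell\|\boldsymbol\Sigma_j\|\big)^{1/2}\Big].$$

**Corollary 8.** *Let $m\ge4$, and apply the converter of Theorem 3 to each $(\mathbf R_i,\mathbf y_i)$ with*
$$\tau=\frac{2qB^2}{m-3},\qquad q=1+\max\big\{(24\ell/\nu)^{1/3},\ 24\ell/\nu\big\}.$$
*Then the joint law of $\{(c_i,\mathbf u_i)\}_{i=1}^n$ is within total variation distance $\rho$ of that of $n$ independent labeled samples from*
$$\sum_{j=1}^K\pi_j\,\mathcal N(\boldsymbol\mu_j,\ \boldsymbol\Sigma_j+\tau\mathbf I). \tag{12}$$
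*For any $m\ge1$, the same holds for the converter of Proposition 4, applied to the first measurement, with $\tau=4B^2\log(20n/\rho)$.*

*Proof.* Gaussian concentration of the norm gives $\mathbb P(\|\mathbf x_i\|>B)\le e^{-\ell}\le\rho/(2n)$. Integrating $h'$ gives
$$h(q)\ge\frac{(q-1)^3}{3q^2}\ge\frac{\min\{(q-1)^3,\,q-1\}}{12}=\frac{2\ell}\nu .$$
Also, $q/(q-1)\le1+\nu^{1/3}\le m$. So (3) is at most $me^{-\ell}=\rho/(2n)$ whenever $\|\mathbf x_i\|\le B$. Proposition 4 gives the same bound for its choice of $\tau$. Summing both errors over the $n$ independent samples proves the claim. $\square$

The mixture (12) has the original weights, centers, and PCs, and its eigenvalues are shifted by a known constant. Consequently, *any* algorithm for ordinary GMM samples can be run on the converted measurements. Its guarantees for (12) hold with failure probability increased by at most $\rho$. The case $K=1$ extends the covariance formula of [1] to the joint law of the whole sample.

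For example, standard Expectation Maximization can be run on $\{\mathbf u_i\}$ after discarding the measurement matrices. It factors $K$ matrices of size $p\times p$ per iteration, whereas the E-step in [1] factors $nK$ matrices of size $m\times m$.

As another example, Li and Liu [19, Theorem 2.5] estimate the centers of an equally weighted, identity-covariance GMM to accuracy $K^{-O(1)}$, with high probability. Their algorithm uses time and samples polynomial in $K$ and $p$ whenever the separation is at least $(2\log K)^{1/2+c}$, for fixed $c>0$. If $\boldsymbol\Sigma_j=(\epsilon^2/p)\mathbf I$ with $\epsilon$ known, it applies unchanged to $\mathbf u_i/\sqrt{\tau+\epsilon^2/p}$, provided that the rescaled centers have this separation.

The conversion can discard information, for instance when the data lie exactly in a subspace of dimension less than $m$. Theorem 7 concerns the best conversion for arbitrary signals. It does not imply that these estimators are minimax for a particular model.

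## 5. NUMERICAL RESULTS

We now evaluate the formulas above; no simulations are involved. Table 1 lists the two thresholds of Theorem 7. The inverse-free converter has threshold $2$, which is within 9% of the optimum at $m/p=0.1$. At larger measurement ratios, Theorem 6 gives a substantial improvement.

| $\gamma$ | 0 | 0.1 | 0.3 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| $1-\gamma$ | 1 | 0.9 | 0.7 | 0.5 | 0.1 |
| $\theta_*$ | 2 | 1.849 | 1.537 | 1.207 | 0.416 |

**Table 1**: Thresholds for $m\tau$. The optimal error tends to one below the first and to zero above the second.

The first transition is discontinuous. For $\gamma=0$, the limiting error drops from $1$ to about $0.166$ as $\theta$ passes $1$, and then decreases continuously to zero at $\theta=2$.

The bounds are also informative at moderate sizes. The USPS experiment in [1] has $p=256$ and $n=3300$, and $m/p\approx0.3$ corresponds to $m=77$. For signals of norm at most $B$, taking $q=4$ gives $\tau=4B^2/37$. The bound (3) is then below $2\times10^{-8}$ per sample, and hence below $10^{-4}$ for the whole dataset.

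## 6. CONCLUSIONS

We have shown that the scattering caused by random projections can be turned into independent white Gaussian noise, with exponentially small error and at the cost of one back-projection. The smallest attainable variance on the unit ball is asymptotically $(1-\gamma+\sqrt{1-\gamma})/m$, and an explicit converter reaches this threshold. As a result, guarantees for ordinary GMMs transfer to compressive measurements. We have not determined the error at the boundary $\theta=1-\gamma$ or the best exponential rate above $\theta_*$.

## APPENDIX

*Proof of Lemma 5:* Put $A=\nu+1$ and $\lambda=\kappa/p$. Then $k=Ns^2$, $A=N(1-s^2)$, and $\lambda=(1-s)/(sq)$. We use the following standard facts [18, Ch. 18]. The zeros $w_1<\dots<w_k$ of $L$ are positive, and
$$wL''+(A-w)L'+kL=0,\qquad L(0)=\frac{\Gamma(N)}{k!\,\Gamma(A)},\qquad\int_0^\infty w^{A-1}e^{-w}L^2\,dw=\frac{\Gamma(N)}{k!}.$$

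(i) We first show that $w_1>w_0$, where $w_0=(\sqrt N-\sqrt k)^2=N(1-s)^2$. Bounds of this type are known [20], and we include a short proof. On $(0,w_1)$, let $\psi=-L'/L=\sum_j(w_j-w)^{-1}$. The differential equation gives
$$w\psi^2-(A-w)\psi+k=w\psi'>0.$$
Since $\sqrt w\,\psi$ runs from $0$ to $\infty$, it equals $\sqrt k$ at some $w<w_1$. At that point, the inequality reads $w+2\sqrt{kw}>A$, which means $w>w_0$.

(ii) Next, we compare with a Gaussian vector, in the manner of [21]. Let $\mathbf X=(X_1,\mathbf X')$ be the coordinates of $\mathbf P\boldsymbol\xi$ in a random orthonormal basis of $E$ whose first vector is $\mathbf g/\|\mathbf g\|$. Then $\mathbf X$ is independent of $r=\|\mathbf g\|\sim\chi_p$. It is distributed as the first $m$ coordinates of a uniform point on the sphere of radius $\sqrt\kappa$ in $\mathbb R^p$. In these variables,
$$W=e^{rX_1-X_1^2/2}\,e^{-w}L(w)/L(0),\qquad w=\|\mathbf X'\|^2/2.$$
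Let $f_j$ be the $\chi_j^2$ density. The density of $\mathbf X$ with respect to $\mathcal N(\mathbf 0,\lambda\mathbf I_m)$ is $f_{p-m}(p-\|\mathbf X\|^2/\lambda)/f_p(p)$. We have $f_j\le1/2$ for $j\ge2$. Stirling's bounds
$$1\le\frac{\Gamma(t)}{\sqrt{2\pi/t}\,(t/e)^t}\le e^{1/(12t)} \tag{13}$$
give $f_p(p)\ge1/(4\sqrt p)$, since $p\ge4$. So we may compute $\mathbb E[W_-]$ with $\mathbf X\sim\mathcal N(\mathbf 0,\lambda\mathbf I_m)$, at the cost of a factor $2\sqrt p$.

(iii) Under this law,
$$\mathbb E e^{rX_1-X_1^2/2}=(1+\lambda)^{-1/2}\,\mathbb E\exp\Big(\frac{\lambda r^2}{2(1+\lambda)}\Big)=(1+\lambda)^N.$$
Independently, $w$ has density $w^{A-1}e^{-w/\lambda}/(\lambda^A\Gamma(A))$. By (i) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbb E[W_-]&\le2\sqrt p\,\frac{(1+\lambda)^N}{\lambda^A}\,\frac{k!}{\Gamma(N)}\int_{w_0}^\infty w^{A-1}e^{-(1+1/\lambda)w}|L(w)|\,dw\\ &\le2\sqrt p\,\frac{(1+\lambda)^N}{\lambda^A}\Big[\frac{k!}{\Gamma(N)}\int_{w_0}^\infty w^{A-1}e^{-(1+2/\lambda)w}\,dw\Big]^{1/2}.\end{aligned} \tag{14}$$

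Put $D=Ns(1-s)(q-1)\ge0$, so that $(1+2/\lambda)w_0=A+2D$. Substituting $w=w_0t$ bounds the last integral by $w_0^Ae^{-2D}\Gamma(A)A^{-A}$. Since $k\ge1$ and $A\ge1/2$, (13) gives
$$\frac{k!\,\Gamma(A)A^{-A}}{\Gamma(N)}\le e^{1/4}\sqrt{2\pi kN/A}\ s^{2k}N^{-A}\le4p\,s^{2k}N^{-A}.$$
The bracket in (14) is therefore at most $4p\,s^{2k}(1-s)^{2A}e^{-2D}$. Inserting $\lambda=(1-s)/(sq)$, we obtain
$$\mathbb E[W_-]\le4p\,(1-s+sq)^Nq^{-k}e^{-D}=4p\,e^{-NH(q)}.\qquad\square$$
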